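# Asymptotically exact failure probability of one parallel bit-flipping iteration for individual MDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santini, Battaglioni, Baldi and Chiaraluce bounded the probability that one iteration of parallel bit flipping fails, for a given parity-check matrix and a random error of weight $t$. We determine this probability asymptotically for moderate-density parity-check (MDPC) codes of length $n$. We consider regular matrices whose weights are of order $\sqrt n$ and whose overlaps satisfy explicit, efficiently testable conditions, with $t$ of order $\sqrt n$ and thresholds in an explicit range. For every such matrix we give a formula, computable in polynomial time, with relative error $O(n^{-c})$ for some $c>0$. It requires no independence assumption and no averaging over codes. Under the same conditions, the earlier bound is too large by a factor $e^{\Omega(\sqrt n)}$. The overlap conditions hold for all but an arbitrarily small fraction of the double-circulant MDPC matrices of large prime block size. The constants in these results are not evaluated. We also give a finite-length bound that holds for every matrix and never exceeds the earlier one.

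**Index Terms:** Bit flipping, code-based cryptography, decoding failure rate, MDPC codes, Stein's method.

## I. Introduction

The bit-flipping (BF) decoder of Gallager [2] has no sharp decoding radius, so its reliability is described by a failure probability. In cryptosystems based on MDPC codes [3], failures reveal information about the secret key [4]. Their probability must therefore be far smaller than anything a simulation can measure. Since it depends on the key, results that hold for each individual parity-check matrix are of particular value.

Tillich [5] derived a guaranteed correction radius for one iteration from the largest overlap between two columns. Santini, Battaglioni, Baldi and Chiaraluce [1] went beyond the guaranteed radius. Their main theorem bounds the failure probability of one iteration for any given matrix. It replaces the number of parity checks disturbed by the errors with a sum of column overlaps, and then takes a union bound over the bits. The same sums underlie the code-specific bound for an in-place decoder in [6], and they serve as an approximation of the counters in [12].

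Other work treats several iterations. Closed-form estimates are available for two and three parallel iterations [8], [9] and for a decoder that flips one bit at a time [10], and error floors have been predicted with Markov chains [11]. These estimates rest on statistical models of the decoder, as does the two-iteration analysis in [5]. Bounds for maximum-likelihood decoding appear in [7]. Exact bit error rates of one-step majority-logic decoding were obtained for regular low-density parity-check (LDPC) codes in [13]. For an individual MDPC code with many cycles of length 4, we know of no earlier rigorous determination of the failure probability of one iteration.

We provide such a determination, up to a factor $1+O(n^{-c})$, for regular MDPC codes with $t=\Theta(\sqrt n)$ under the overlap and threshold conditions of Definition 2. It shows which step of [1] is responsible for the loss. The union bound is exact up to an exponentially small relative error. The passage to sums of overlaps, which neglects that two errors in one check cancel, costs an exponential factor. Our results concern a single iteration, as does the main theorem of [1].

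The proof adapts several known ideas. Stein's method has been used by Chatterjee, and by Chatterjee and Dey [14], to show that random local fields nearly satisfy mean-field equations. Our Stein equation is a weighted form of Chen's [15]. Determinant corrections are familiar from the study of the Bethe approximation [16], and tilting followed by a local limit theorem is a classical method [17]. The new part is an estimate, with vanishing relative error, of the generating function of a counter for a fixed matrix.

Section II fixes the notation and recalls the bound of [1]. Section III refines that bound at finite length. Section IV contains the main theorem and the comparison with [1]. Section V treats quasi-cyclic keys, and Section VI concludes. The longer proofs are in the appendices.

## II. Notation and definitions

### A. LDPC and MDPC codes

Let $\mathbf H\in\mathbb F_2^{r\times n}$ have columns $\mathbf h_0,\dots,\mathbf h_{n-1}$. We write $S(\cdot)$ for the support of a vector and put $v_i=|S(\mathbf h_i)|$. The matrix is $(v,w)$-*regular* if all columns have weight $v$ and all rows have weight $w$. The MDPC regime is $v,w=\Theta(\sqrt n)$. For $i\ne j$, the *overlap* of two columns is $\gamma_{i,j}=|S(\mathbf h_i)\cap S(\mathbf h_j)|$, and $\delta$ denotes the largest overlap.

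For a vector $g$ and a set $T$ of indices, we write $g^T=\prod_{l\in T}g_l$. The symbol $\tilde O(y)$ denotes a quantity of absolute value at most $n^{o(1)}y$. Asymptotic estimates are uniform once the constants $K$ and $L$ below are fixed.

### B. Bit flipping decoding

The error $\mathbf e$ is uniform among the vectors of weight $t$. The counter $\sigma_i$ is the number of unsatisfied checks involving bit $i$. Given thresholds $b_i\in[1,v_i]$, the decoder returns the vector with support $\{i:\sigma_i\ge b_i\}$. We denote by $P_f$ the probability that this vector differs from $\mathbf e$.

**Definition 1.** For $a\in\{0,1\}$, the *error set* $\mathcal E_{i,a}$ consists of the vectors of weight $t$ with $e_i=a$ for which the decision on bit $i$ is wrong.

Fix $i$, and put $A_j=S(\mathbf h_i)\cap S(\mathbf h_j)$ for $j\ne i$. For a set $E$ of columns other than $i$, let $X_i(E)$ be the number of rows lying in an odd number of the sets $A_j$, $j\in E$. If $E=S(\mathbf e)\setminus\{i\}$, then $\sigma_i=X_i(E)$ when $e_i=0$, and $\sigma_i=v_i-X_i(E)$ when $e_i=1$. Hence

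$$
|\mathcal E_{i,a}|=\big|\{E:\ |E|=\tau,\ X_i(E)\ge\beta\}\big|,
\qquad
\tau=t-a,\quad
\beta=\begin{cases}b_i,&a=0,\\ v_i-b_i+1,&a=1.\end{cases}
\tag{1}
$$

The symbols $\tau$ and $\beta$ keep this meaning throughout. Let $M_{i,a}$ be the number of sets $E$ of size $\tau$ with $\sum_{j\in E}\gamma_{i,j}\ge\beta$. The main result of [1] reads as follows.

**Theorem 1** ([1, Theorem 5]). For every $\mathbf H$,

$$
P_f\le P_\Gamma:=\min\Big\{1,\ \binom nt^{-1}\sum_{i,a}M_{i,a}\Big\}.
$$

## III. A finite-length bound for every code

Some cancellations can be counted exactly without any condition on $\mathbf H$. Fix $i$ and $a$. Let $d$ be the minimum, over $l\in S(\mathbf h_i)$, of the number of columns $j\ne i$ with $A_j=\{l\}$. Mark $d$ such columns for each $l$, and let $J$ be the set of unmarked columns other than $i$. With $P_\pm=\big((1+x)^d\pm(1-x)^d\big)/2$, define

$$
c_{k,y}=[x^kz^y]\prod_{j\in J}(1+xz^{\gamma_{i,j}}),
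\qquad
T(k,u)=\sum_{m\ge\beta}[x^kz^m]\,(P_++zP_-)^{v_i-u}(P_-+zP_+)^u,
$$

$$
U_{i,a}=\sum_{k\le\tau}\sum_y c_{k,y}\max_{0\le u\le\min\{y,v_i\}}T(\tau-k,u).
$$

These numbers are computable in polynomial time by multiplying polynomials.

**Theorem 2.** For every $\mathbf H$ we have $|\mathcal E_{i,a}|\le U_{i,a}\le M_{i,a}$, and therefore

$$
P_f\le\min\Big\{1,\ \binom nt^{-1}\sum_{i,a}U_{i,a}\Big\}\le P_\Gamma .
\tag{2}
$$

If $\mathbf H$ is regular with girth at least 6, then $U_{i,a}=|\mathcal E_{i,a}|$.

*Proof.* The polynomials $P_+$ and $P_-$ enumerate the even and odd subsets of the marked columns of one row. So $T(k,u)$ counts the sets of $k$ marked columns that turn a given vector of weight $u$ on $S(\mathbf h_i)$ into one of weight at least $\beta$. A subset of $J$ whose overlaps sum to $y$ produces a vector of weight at most $y$. This proves the first inequality.

For $u\le y$ we have

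$$
T(\tau-k,u)\le\binom{v_id}{\tau-k}\mathbf 1[\,y+\tau-k\ge\beta\,].
$$

Multiplying the right side by $c_{k,y}$ and summing gives $M_{i,a}$. A union bound now yields (2). In the regular case with girth at least 6, all columns in $J$ have overlap zero. Then only $u=y=0$ occurs, and the count is exact. ∎

For example, take a $(45,90)$-regular code of girth 6 with $t=b_i=23$. Then $M_{i,0}=\binom{4005}{23}$, while $U_{i,0}=\binom{45}{23}89^{23}$ is more than 900 times smaller. Exact counting in the absence of 4-cycles is elementary and in the spirit of [13]. The difficulty lies with typical MDPC codes, in which a constant fraction of the overlaps exceed 1.

## IV. Asymptotically exact analysis of the first BF iteration

We work under the following conditions, which can be checked directly on the matrix and the thresholds.

**Definition 2.** Let $K\ge2$. A $(v,w)$-regular matrix $\mathbf H$, an error weight $t$ and thresholds $b_i$ are *$K$-admissible* if the following hold.

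- **(A1)** The numbers $v,w,t$ lie in $[\sqrt n/K,\ K\sqrt n]$.
- **(A2)** For every $i$ we have $\sum_{j\ne i}\sqrt{\gamma_{i,j}!}\le Kn$, and any two rows share at most $K\ln n$ positions.
- **(A3)** For every $i$, at least $n/K$ of the overlaps $\gamma_{i,j}$ equal 0, and at least $n/K$ equal 1.
- **(A4)** With $q=(1-e^{-2tw/n})/2$, every $\beta$ in (1) satisfies
$$
(q+1/K)\,v\le\beta\le(1-1/K)\min\{v,t\}.
$$

The mean of $X_i$ is asymptotic to $qv$, so the lower limit in (A4) says that a wrong decision is atypical. The majority threshold satisfies (A4), for a suitable $K$ and large $n$, whenever $v,w,t=\Theta(\sqrt n)$ and $t/v$ exceeds $1/2$ by a constant.

Condition (A2) gives $\delta=O(\ln n/\ln\ln n)$. Since $y^{2\gamma}/\gamma!\le e^{y^2}$, it also gives

$$
\sum_{j\ne i}y^{\gamma_{i,j}}\le Ke^{y^2/2}\,n\qquad(y\ge1).
\tag{3}
$$

### A. The generating function of a counter

We need to treat one counter and two counters together, so we use a slightly more general setting.

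**Definition 3.** A *system* consists of a set of rows, $n'\le n$ columns given by subsets $A_j$ that cover the rows, and parameters $x>0$ and $z_l\ge1$. We write $j\ni l$ for $l\in A_j$. The generating function of the system is

$$
Z=\sum_E x^{|E|}\prod_l z_l^{s_l(E)},
$$

where $E$ ranges over the sets of columns and $s_l(E)\in\{0,1\}$ is the parity of $|\{j\in E:j\ni l\}|$. The system is *$L$-bounded* if:

- there are at most $L\sqrt n$ rows, each lying in between $\sqrt n/L$ and $L\sqrt n$ columns;
- $|A_j|\le L\ln n/\ln\ln n$ for all $j$, and any two rows lie in at most $L\ln n$ common columns;
- $x\sqrt n\in[1/L,L]$ and all $z_l\le L$.

For $\lambda\ge0$ let

$$
G_l(\lambda)=\cosh\lambda+z_l\sinh\lambda,
\qquad
g_l(\lambda)=\frac{G_l'(\lambda)}{G_l(\lambda)}=\frac{z_l+\tanh\lambda}{1+z_l\tanh\lambda}\in[1,z_l].
$$

The *field equations* of the system are

$$
\lambda_l=x\sum_{j\ni l}\ \prod_{m\in A_j\setminus l}g_m(\lambda_m).
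\tag{4}
$$

At a solution, write $g_l=g_l(\lambda_l)$ and

$$
D_l=g_l^2-1,\quad
\mu_l=\lambda_lg_l,\quad
\pi_l=\frac{z_l\sinh\lambda_l}{G_l(\lambda_l)},\quad
\rho_j=xg^{A_j},\quad
B_T=x\sum_{j:\,A_j\supseteq T}g^{A_j\setminus T}.
$$

Equation (4) gives $\mu_l=\sum_{j\ni l}\rho_j$. Let $\mathbf D=\operatorname{diag}(D_l)$, and let $\mathbf B$ have zero diagonal and off-diagonal entries $B_{\{l,m\}}$. Define

$$
\Psi=\sum_l\big(\ln G_l(\lambda_l)-\mu_l\big)+\sum_j\rho_j,
\tag{5}
$$

$$
\kappa=-\frac{n'x^2}{2}-\frac12\ln\det(\mathbf I+\mathbf{DB})+\frac12\sum_{|T|\ge3}B_T^2\prod_{l\in T}(-D_l).
\tag{6}
$$

**Lemma 1.** The equations (4) have a unique nonnegative solution, which is smooth in the parameters. Let dots denote derivatives along a straight line in the variables $\ln x$ and $\ln z_l$, with velocities $\zeta_*$ and $\zeta_l$. Then

$$
\dot\Psi=\zeta_*\sum_j\rho_j+\sum_l\zeta_l\pi_l,
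\qquad
\ddot\Psi\ge\sum_j\frac{\dot\rho_j^2}{\rho_j}+\sum_l r_l\zeta_l^2,
\tag{7}
$$

with numbers $r_l>0$ that do not depend on the velocities. For an $L$-bounded system, $r_l=\Omega(1)$ and $\kappa=\tilde O(1)$. If the velocities are also bounded, then $\dot\kappa=\tilde O(1)$ and the first three derivatives of $\Psi$ are $\tilde O(\sqrt n)$.

**Lemma 2.** For every $L$-bounded system, $\ln Z=\Psi+\kappa+\tilde O(n^{-1/4})$.

These lemmas are proved in Appendices A and B, respectively.

### B. Decoding failure probability

From now on the data are $K$-admissible and $n$ is large. The *system of bit $i$* has rows $S(\mathbf h_i)$, the columns $A_j$ of Section II, and a common value $z_l=z$. Its generating function is $Z_i(x,z)=\sum_Ex^{|E|}z^{X_i(E)}$. It is $L$-bounded for some constant $L$ whenever $x=\Theta(n^{-1/2})$ and $z=O(1)$. Let $\boldsymbol\Sigma$ be the $2\times2$ Hessian of $\Psi$ in the variables $(\ln x,\ln z)$.

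**Lemma 3.** The eigenvalues of $\boldsymbol\Sigma$ are $\Theta(\sqrt n)$ whenever $x=\Theta(n^{-1/2})$ and $z=O(1)$. For each $i$ and $a$, exactly one pair $(x,z)$ satisfies

$$
\sum_j\rho_j=\tau,\qquad\sum_l\pi_l=\beta .
\tag{8}
$$

For this pair, $x=\Theta(n^{-1/2})$ and $\ln z=\Theta(1)$.

With all quantities evaluated at the solution of (8), set

$$
Q_{i,a}=\frac{e^{\Psi+\kappa}\,x^{-\tau}z^{-\beta}}{2\pi\,(1-1/z)\sqrt{\det\boldsymbol\Sigma}} .
\tag{9}
$$

**Lemma 4.** There is $c=c(K)>0$ such that $|\mathcal E_{i,a}|=(1+O(n^{-c}))\,Q_{i,a}$.

Lemmas 3 and 4 are proved in Appendix C. We next show that different error sets hardly intersect.

**Lemma 5.** For $i\ne k$ and $a,a'\in\{0,1\}$,

$$
|\mathcal E_{i,a}\cap\mathcal E_{k,a'}|\le e^{-\Omega(\sqrt n)}\sqrt{Q_{i,a}Q_{k,a'}} .
$$

*Proof.* Let $(x,z,\tau,\beta)$ and $(x',z',\tau',\beta')$ belong to the two error sets. Consider the system with rows $S(\mathbf h_i)\cup S(\mathbf h_k)$ and all columns other than $i$ and $k$, restricted to these rows. For $s\in[0,1]$, give it the parameters

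$$
x_s=x^{1-s}(x')^s,\qquad
z_{l,s}=z^{(1-s)\mathbf 1[l\in S(\mathbf h_i)]}\,(z')^{s\mathbf 1[l\in S(\mathbf h_k)]},
$$

and call its generating function $Z^{(s)}$. These systems are $L$-bounded with $L$ depending only on $K$.

At least $v-\delta$ rows have velocity $\zeta_l=-\ln z$, so (7) gives $\ddot\Psi=\Omega(\sqrt n)$ along the segment. By Lemma 2 and $\kappa=\tilde O(1)$,

$$
Z^{(1/2)}\le e^{-\Omega(\sqrt n)}\sqrt{Z^{(0)}Z^{(1)}}
\le e^{-\Omega(\sqrt n)}\sqrt{Z_i(x,z)\,Z_k(x',z')} .
$$

A vector in the intersection is determined by $E=S(\mathbf e)\setminus\{i,k\}$. This set satisfies $|E|\le\min\{\tau,\tau'\}$, $X_i(E)\ge\beta-\delta$ and $X_k(E)\ge\beta'-\delta$. Since $x,x'<1$, its contribution to $Z^{(1/2)}$ is at least

$$
n^{-o(1)}\big(x^\tau z^\beta(x')^{\tau'}(z')^{\beta'}\big)^{1/2}.
$$

Finally, Lemmas 2 and 3 give $Z_i(x,z)x^{-\tau}z^{-\beta}=O(\sqrt n)\,Q_{i,a}$, and likewise for $k$. ∎

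We can now state the main result.

**Theorem 3.** For every $K$ there are constants $c,C,n_0>0$ such that, for all $K$-admissible data with $n\ge n_0$,

$$
(1-Cn^{-c})\,\widehat P\ \le\ P_f\ \le\ (1+Cn^{-c})\,\widehat P,
\qquad
\widehat P=\binom nt^{-1}\sum_{i=0}^{n-1}\big(Q_{i,0}+Q_{i,1}\big).
\tag{10}
$$

Moreover, $P_f=e^{-\Theta(\sqrt n)}$. For fixed $K$, the number $\widehat P$ can be computed to relative error $1/n$ in deterministic polynomial time.

*Proof.* Decoding fails exactly on the union of the error sets, and $\mathcal E_{i,0}\cap\mathcal E_{i,1}=\varnothing$. By Lemma 5, the sizes of all pairwise intersections sum to at most $2ne^{-\Omega(\sqrt n)}\sum Q_{i,a}$. The Bonferroni inequalities and Lemma 4 therefore give

$$
P_f=\big(1-O(e^{-\Omega(\sqrt n)})\big)\binom nt^{-1}\sum_{i,a}|\mathcal E_{i,a}|,
\tag{11}
$$

and (10) follows.

By (7), the solution of (8) minimizes $\Psi-\tau\ln x-\beta\ln z$, which is convex in $(\ln x,\ln z)$. At $(x,z)=(\tau/(n-1),1)$ this function equals $\tau-\tau\ln\frac{\tau}{n-1}=\ln\binom nt+O(\ln n)$. By Lemma 3, the minimizer is at distance $\Theta(1)$ from this point in logarithmic coordinates, and the Hessian has eigenvalues $\Theta(\sqrt n)$ in between. Hence $\ln Q_{i,a}=\ln\binom nt-\Theta(\sqrt n)$, which gives the order of $P_f$.

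Solving (4) is a strongly convex minimization in $v$ variables (Appendix A), and solving (8) is one in two variables. The ellipsoid method solves both to inverse polynomial accuracy in polynomial time. The matrix $\boldsymbol\Sigma$ is obtained by differentiating (4) and solving a linear system. The sum in (6) has at most $2^\delta n=n^{1+o(1)}$ nonzero terms. ∎

Some restriction on the data is unavoidable in such a theorem. Take an instance of the NP-complete problem of exact cover by 3-sets [19] on $3t$ points, with one row per point. Give each triple a column containing its three rows and four private rows, with threshold 4. Add one column containing all point rows and $3t$ private rows, with threshold $3t$. Only this last bit can be decided wrongly, and this happens exactly when the $t$ errors form an exact cover. Thus, for arbitrary data, it is NP-hard even to decide whether $P_f>0$.

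### C. Comparison with the previous bound

**Theorem 4.** For all $K$-admissible data with $n$ large, $P_\Gamma\ge e^{\Omega(\sqrt n)}P_f$.

*Proof.* Since $P_f=e^{-\Theta(\sqrt n)}$, it suffices to prove $M_{i,a}\ge e^{\Omega(\sqrt n)}Q_{i,a}$. We work at the solution of (8). Let $\nu_l$ be the law

$$
\nu_l(N)=\frac{\lambda_l^N\,z_l^{\,N\bmod2}}{N!\,G_l(\lambda_l)},\qquad N=0,1,2,\dots
\tag{12}
$$

It has mean $\mu_l$ and gives mass $\pi_l$ to the odd integers. Since $\lambda_l\ge x(w-1)=\Omega(1)$, we have $\mu_l-\pi_l\ge2\nu_l(N\ge2)=\Omega(1)$.

Form a random set $E$ by including each column $j$ independently with probability $\rho_j=\tilde O(n^{-1/2})$. A sum of independent Bernoulli variables whose mean is an integer has that mean as a mode [18]. Hence $\Pr\{|E|=\tau\}\ge1/n$.

The sums $\sum_{j\in E}\gamma_{i,j}$ and $\sum_{j\in E}\ln g^{A_j}$ have means $\sum_l\mu_l=\beta+\Omega(\sqrt n)$ and $\sum_l\mu_l\ln g_l$. Their summands are $\tilde O(1)$ and their variances are $\tilde O(\sqrt n)$. By Bernstein's inequality, both are within $n^{1/3}$ of their means except with probability $o(1/n)$.

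So there is a family of sets counted by $M_{i,a}$, of total probability at least $1/(2n)$, in which each set has probability

$$
\prod_{j\in E}\rho_j\prod_{j\notin E}(1-\rho_j)\le x^\tau\exp\Big(\sum_l\mu_l\ln g_l-\tau+O(n^{1/3})\Big).
$$

Comparing with (5) and (9), we obtain

$$
\ln\frac{M_{i,a}}{Q_{i,a}}\ge\sum_l\big(\mu_l-\mu_l\ln g_l-\ln G_l(\lambda_l)+\pi_l\ln z\big)-O(n^{1/3}).
$$

The $l$-th summand is the relative entropy of $\nu_l$ with respect to the Poisson law of mean $\mu_l$. It is continuous in $(\lambda_l,z)$, and it is positive because $\nu_l$ is not Poisson when $z>1$. By (3), $\sum_l\lambda_l\le\sum_j\gamma_{i,j}\rho_j=O(\sqrt n)$, so at least half of the rows have $\lambda_l=\Theta(1)$. Since $\ln z=\Theta(1)$, compactness shows that each of these rows contributes $\Omega(1)$. ∎

If $tw/n$ exceeds $1/2$ by a constant, the mean of $\sum_{j\in E}\gamma_{i,j}$ over sets of size $\tau$ exceeds the smaller of the two values of $\beta$ by $\Omega(\sqrt n)$. Chebyshev's inequality then gives $P_\Gamma=1$ for large $n$. Theorem 3 still applies to admissible data in this range.

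### D. Regular codes without cycles of length 4

When the girth is at least 6, we have $\lambda_l=x(w-1)$ and $B_T=0$ for $|T|\ge2$. The ingredients of (9) become

$$
\Psi=v\ln\big(\cosh\lambda+z\sinh\lambda\big)+x\big(n-1-v(w-1)\big),
\qquad
\kappa=-\frac{(n-1)x^2}{2},
$$

with $\lambda=x(w-1)$. Combining Theorem 2 with (11) also gives the following.

**Corollary 1.** For $K$-admissible data with girth at least 6, the finite-length bound (2) has relative error at most $e^{-\Omega(\sqrt n)}$.

## V. Application to cryptography

The keys considered in [1], [3] have the form $\mathbf H=[\mathbf H_0\ \mathbf H_1]$, with circulant blocks of size $p$ and weight $v$. Thus $n=2p$ and $w=2v$. All bits of one block have isomorphic systems, so for a common threshold

$$
\widehat P=p\binom nt^{-1}\big(Q_{0,0}+Q_{0,1}+Q_{p,0}+Q_{p,1}\big).
$$

**Theorem 5.** Let $p$ be prime, and suppose that (A1) and (A4) hold with a constant $K_0$. Let the supports $S_0,S_1\subset\mathbb Z_p$ of the two blocks be independent uniform sets of size $v$. There is $C_0=C_0(K_0)$ such that, for each fixed $K\ge C_0$, the data are $K$-admissible with probability at least $1-C_0/K-o(1)$.

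*Proof.* Put $\vartheta=v^2/p=\Theta(1)$. The overlaps of a column in block $u$ are $|S_0\cap(S_1+d)|$ for $d\in\mathbb Z_p$, and $|S_u\cap(S_u+d)|$ for $d\ne0$. An overlap $\gamma$ of the first kind satisfies $\mathbb E\binom\gamma k\le\binom vk(v/p)^k\le\vartheta^k/k!$.

An overlap of the second kind is the number of edges that $S_u$ induces in a cycle of length $p$. For $1\le k\le v$, at most $\binom pm\binom{k-1}{m-1}$ sets of $k$ edges form $m$ paths, and each covers $k+m$ vertices. Therefore

$$
\mathbb E\binom\gamma k\le\sum_{m=1}^k\binom{k-1}{m-1}\frac{\vartheta^k}{m!\,v^{k-m}}\le\frac{(2\vartheta)^k}{k!}.
$$

In both cases $\mathbb E\sqrt{\gamma!}\le\sum_k(2\vartheta)^k/\sqrt{k!}=O(1)$. Markov's inequality, applied once for each block, gives the first part of (A2) with probability $1-O(1/K)$. The second part follows, because the intersection of two rows is a sum of two overlaps of the second kind.

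An overlap of the first kind is hypergeometric. It equals 0 and 1 with probabilities $e^{-\vartheta}+o(1)$ and $\vartheta e^{-\vartheta}+o(1)$, for any fixed $S_0$. Replacing one element of $S_1$ changes at most $2v$ of these overlaps. Exposing the elements of $S_1$ in turn shows that the numbers of zeros and ones have variance $O(v^3)=o(p^2)$. So (A3) holds with probability $1-o(1)$ when $K$ is large enough. ∎

This sharpens the rejection sampling of keys proposed in [1]. Suppose a key is accepted when it is admissible and the upper bound in (10) is below the target. For $n\ge n_0$, no accepted key exceeds the target. Conversely, every admissible key whose true failure probability is at most $1-O(n^{-c})$ times the target is accepted. We have not evaluated $c$, $C$ and $n_0$, so we claim no new concrete parameter sets. At a given length, Theorem 2 provides a fully explicit guarantee.

## VI. Conclusion

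For admissible MDPC codes, the failure probability of one BF iteration can be computed code by code with vanishing relative error. The bound based on sums of overlaps misses it by an exponential factor, which is due to cancellations within the parity checks. Useful numerical constants in Theorem 3, and an equally precise code-specific result for several iterations, remain open.

## Appendix A

We prove Lemma 1. Let $L\ge\max_l z_l$, and note that $g_l'=1-g_l^2$.

Let $\nu_{l,\lambda}$ be the law (12) with $\lambda$ in place of $\lambda_l$. Its mean is $\mu_l(\lambda)=\lambda g_l(\lambda)$, and its variance is $V_l=\lambda\mu_l'(\lambda)\le\mu_l(\lambda)$. Pointwise, $\nu_{l,\lambda}$ is at least $1/L$ times the Poisson law of mean $\lambda$. Hence $V_l\ge\lambda/L$, and

$$
\mu_l'\ge1/L,\qquad -L\le(\ln g_l)'\le0 .
\tag{13}
$$

*Existence and stability.* For later use, allow each column its own rate $y_j\ge0$ in place of $x$, and let $\Phi(\lambda)$ be the right side of (4). This map is continuous, nonnegative and bounded, so Brouwer's theorem gives a fixed point $\lambda$.

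Let $\Lambda$ be any nonnegative vector, and put

$$
R=\Lambda-\Phi(\Lambda),\qquad\alpha_l=\ln g_l(\Lambda_l),\qquad\alpha_l^*=\ln g_l(\lambda_l).
$$

The function $P(\alpha)=\sum_jy_j\exp\big(\sum_{l\in A_j}\alpha_l\big)$ is convex, and

$$
g_l(\Lambda_l)R_l=\big[\mu_l(\Lambda_l)-\mu_l(\lambda_l)\big]-\big[\partial_lP(\alpha)-\partial_lP(\alpha^*)\big].
$$

Multiply by $\alpha_l^*-\alpha_l$ and sum over $l$. The terms with $P$ have a nonnegative total, by convexity. The other terms total at least $L^{-2}\|\alpha-\alpha^*\|_2^2$, by (13). The Cauchy–Schwarz inequality gives

$$
\|\alpha-\alpha^*\|_2\le L^3\|R\|_2 .
\tag{14}
$$

Since $\Phi(\Lambda)$ depends only on $\alpha$, the fixed point is unique.

*Smoothness.* Return to $y_j=x$. The Hessian of $P$ at $\alpha^*$ has diagonal entries $\lambda_lg_l$ and off-diagonal entries $g_lB_{\{l,m\}}g_m$. Thus $\mathbf B\succeq-\operatorname{diag}(\lambda_l/g_l)$. For $\theta\in[0,1]$ it follows that

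$$
\mathbf I+\theta\mathbf D^{1/2}\mathbf B\mathbf D^{1/2}\succeq\operatorname{diag}\big(\mu_l'(\lambda_l)/g_l\big)\succeq L^{-2}\mathbf I .
$$

So $\det(\mathbf I+\theta\mathbf{DB})>0$, and the matrix

$$
(\mathbf I+\theta\mathbf{DB})^{-1}\mathbf D=\mathbf D^{1/2}(\mathbf I+\theta\mathbf D^{1/2}\mathbf B\mathbf D^{1/2})^{-1}\mathbf D^{1/2}
$$

has spectral norm at most $L^4$. The Jacobian of $\lambda-\Phi(\lambda)$ is the invertible matrix $\mathbf I+\mathbf{BD}$, so the solution is smooth.

*Size of the derivatives.* In an $L$-bounded system, $y^{|A_j|}=\tilde O(1)$ for every constant $y$. Consequently

$$
L^{-2}\le\lambda_l=\tilde O(1),\qquad
B_T=\tilde O(n^{-1/2})\ \ (|T|\ge2),\qquad
\sum_{T\ni l}B_T=\tilde O(1).
\tag{15}
$$

The rows of $\mathbf B$ have Euclidean norm $\tilde O(n^{-1/4})$. Therefore all entries of

$$
\mathbf B(\mathbf I+\theta\mathbf{DB})^{-1}=\mathbf B-\theta\mathbf B(\mathbf I+\theta\mathbf{DB})^{-1}\mathbf{DB}
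\tag{16}
$$

are $\tilde O(n^{-1/2})$. In particular, $(\mathbf I+\mathbf{BD})^{-1}=\mathbf I-\mathbf B(\mathbf I+\mathbf{DB})^{-1}\mathbf D$ has absolute row and column sums $\tilde O(1)$.

For each fixed order, the absolute values of the partial derivatives of $\Phi_l$, in the fields and the logarithmic parameters, sum to $\tilde O(1)$. Repeated differentiation of (4) thus shows that the first three derivatives of each $\lambda_l$ are $\tilde O(1)$. Termwise differentiation of (5) gives the claim on $\Psi$. The upper bounds in (15) hold also for $|\dot B_T|$. The claims on $\kappa$ now follow from (15), (16) and

$$
\ln\det(\mathbf I+\mathbf{DB})=\int_0^1\operatorname{tr}\big(\mathbf{DB}(\mathbf I+\theta\mathbf{DB})^{-1}\big)\,d\theta,
$$

together with the fact that the derivative of this logarithm is $\operatorname{tr}\big((\mathbf I+\mathbf{DB})^{-1}(\dot{\mathbf D}\mathbf B+\mathbf D\dot{\mathbf B})\big)$.

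*Convexity.* In the derivative of (5), the terms with $\dot\lambda_l$ cancel, and those with $\dot g_l$ cancel by (4). This gives the first formula in (7).

Under $\nu_l$, let $s=N\bmod2$, $d_l=\operatorname{Cov}(N,s)/V_l$ and $r_l=\operatorname{Var}(s-d_lN)$. Differentiating (12) gives

$$
\dot\mu_l=V_l\big(\dot\lambda_l/\lambda_l+\zeta_ld_l\big),
\qquad
\dot\pi_l=d_l\dot\mu_l+\zeta_lr_l .
\tag{17}
$$

From $\mu_l=\lambda_lg_l$ we get $\dot g_l/g_l=\dot\mu_l(1/\mu_l-1/V_l)+\zeta_ld_l$. We also have $\dot\rho_j/\rho_j=\zeta_*+\sum_{l\in A_j}\dot g_l/g_l$ and $\dot\mu_l=\sum_{j\ni l}\dot\rho_j$. Substitution yields

$$
\ddot\Psi=\zeta_*\sum_j\dot\rho_j+\sum_l\zeta_l\dot\pi_l
=\sum_j\frac{\dot\rho_j^2}{\rho_j}+\sum_l\dot\mu_l^2\Big(\frac1{V_l}-\frac1{\mu_l}\Big)+\sum_lr_l\zeta_l^2 .
\tag{18}
$$

The middle sum is nonnegative. The number $r_l$ is the least mean square error of an affine prediction of $s$ from $N$. Comparison with the Poisson law gives

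$$
r_l\ge\frac{1-(1+4\lambda_l)e^{-4\lambda_l}}{4L}.
$$

The right side is positive and increasing in $\lambda_l$, which completes the proof. ∎

For the computation in Theorem 3, where $z_l=z>1$, define $k$ by $k(\ln g_l(\lambda))=\ln G_l(\lambda)-\mu_l(\lambda)$. Then $k'=-\mu_l$, and $k''\ge L^{-2}$ by (13). So $\alpha^*$ minimizes the strongly convex function $P(\alpha)+\sum_lk(\alpha_l)$ on the box corresponding to $0\le\lambda_l\le xwz^\delta$. The fields are then read off from (4).

## Appendix B

We prove Lemma 2. Put $\varepsilon=n^{-1/4}$. We repeatedly use that two given rows lie in only $\tilde O(1)$ columns, and in only $\tilde O(1)$ sets $T$ with $B_T\ne0$.

**Step 1: Interpolation.** Fix $\theta\in[0,1]$. We introduce *sources* of two kinds. Each column $j$ is a source with set $A_j$ and rate $y_j=\theta x$. Each row $l$ gives a further source with set $\{l\}$ and rate $(1-\theta)\lambda_l$. The solution $\lambda$ of (4) is a fixed point of the map $\Phi$ formed with these rates.

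A configuration $\eta$ assigns an integer $\eta_j\ge0$ to each source. With $N_l=\sum_{j\ni l}\eta_j$, give it the weight

$$
\prod_j\frac{y_j^{\eta_j}}{\eta_j!}\prod_lz_l^{\,N_l\bmod2}.
$$

Let $Y(\theta)$ be the total weight, and let $\mathbb E$ denote expectation under the normalized weights. Put $u_l(N)=z_l^{(-1)^N}$, $u_l=u_l(N_l)$ and $\xi_l=u_l-g_l$. Let $F^{+j}$ be the function $F$ evaluated after increasing $\eta_j$ by one, and let $\nabla_jF=F^{+j}-F$. Shifting a summation index gives

$$
\mathbb E[\eta_jF]=y_j\,\mathbb E[u^{A_j}F^{+j}],
\qquad
\partial\ln Y/\partial y_j=\mathbb E\,u^{A_j}.
\tag{19}
$$

Thus $(\ln Y)'=x\sum_j\mathbb Eu^{A_j}-\sum_l\lambda_l\mathbb Eu_l$, where the first sum is over columns. Expand in the variables $\xi_l$. The linear terms cancel because $B_{\{l\}}=\lambda_l$. Since $Y(0)=\prod_lG_l(\lambda_l)$,

$$
\ln Y(1)=\Psi+\int_0^1\sum_{|T|\ge2}B_T\,\mathbb E\xi^T\,d\theta .
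\tag{20}
$$

All estimates below are uniform in $\theta$.

**Step 2: Two Stein identities.** Define the random fields

$$
\Lambda_l=\sum_{j\ni l}y_ju^{A_j\setminus l},\qquad\Delta_l=\Lambda_l-\lambda_l .
$$

In every configuration, $\Lambda_l$ and $1/\Lambda_l$ are $\tilde O(1)$, and $\nabla_j\Lambda_l=\tilde O(\varepsilon^2)$ for every source $j$.

Let $\omega$ be a bounded function on the nonnegative integers, with mean $\bar\omega(\lambda)$ under $\nu=\nu_{l,\lambda}$. Set

$$
\psi(N;\lambda)=\sum_{k\le N}\frac{\nu(k)}{\lambda\nu(N)}\big(\omega(k)-\bar\omega\big)
=-\sum_{k>N}\frac{\nu(k)}{\lambda\nu(N)}\big(\omega(k)-\bar\omega\big).
$$

Then, with the last term absent for $N=0$,

$$
\omega(N)-\bar\omega(\lambda)=\lambda\psi(N;\lambda)-N\,\frac{\psi(N-1;\lambda)}{u_l(N-1)} .
\tag{21}
$$

If $N\le\lambda$, the first sum has at most $\lambda+1$ terms, and $\nu(k)/\nu(N)\le L$ in each. If $N>\lambda$, then $\nu(k)/\nu(N)\le L(\lambda/(\lambda+1))^{k-N}$ in the second sum. Together with termwise differentiation, this bounds $|\psi|$ and $|\partial_\lambda\psi|$ by $\|\omega\|_\infty$ times a polynomial in $\lambda+1/\lambda$, uniformly in $N$.

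The mean of $\psi$ under $\nu$ is $-\operatorname{Cov}(N,\omega)/\lambda=-\bar\omega'(\lambda)$. For $\omega=u_l$ we have $\bar\omega(\lambda)=g_l(\lambda)$, so this mean equals $D_l$ at $\lambda=\lambda_l$.

Multiply (21) by a bounded function $F$ and apply (19) to $N_l=\sum_{j\ni l}\eta_j$. With the constant $\lambda=\lambda_l$ and $\psi_l=\psi(N_l;\lambda_l)$, we get

$$
\mathbb E\big[(\omega(N_l)-\bar\omega)F\big]=-\mathbb E[\psi_l\,\mathcal K_lF],
\qquad
\mathcal K_lF=\Delta_lF+\sum_{j\ni l}y_ju^{A_j\setminus l}\nabla_jF .
\tag{22}
$$

With the random value $\lambda=\Lambda_l$ and $\omega=u_l$, we get

$$
\mathbb E\big[(u_l-g_l(\Lambda_l))F\big]
=-\sum_{j\ni l}y_j\,\mathbb E\Big[u^{A_j\setminus l}\big(\psi(N_l;\Lambda_l^{+j})F^{+j}-\psi(N_l;\Lambda_l)F\big)\Big].
$$

Hence

$$
\mathbb E\big[(u_l-g_l(\Lambda_l))F\big]=\tilde O\Big(\varepsilon^2\,\mathbb E|F|+\sum_{j\ni l}y_j\,\mathbb E|\nabla_jF|\Big).
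\tag{23}
$$

**Step 3: Concentration of the fields.** Let $R=\Lambda-\Phi(\Lambda)$. Then $R_l=\tilde O(1)$ and $\nabla_jR_l=\tilde O(\varepsilon^2)$. Telescoping the products gives

$$
R_l=\sum_{m\ne l}c_m\big(u_m-g_m(\Lambda_m)\big),
\qquad
c_m=\sum_{j\ni l,m}y_j\prod_{\substack{k\in A_j\setminus l\\k<m}}u_k\prod_{\substack{k\in A_j\setminus l\\k>m}}g_k(\Lambda_k).
$$

Here $c_m=\tilde O(\varepsilon^2)$. A source $j\ni m$ that changes none of the variables $u_k$ displayed in $c_m$ has $\nabla_jc_m=\tilde O(\varepsilon^4)$. The other sources through $m$ have total rate $\tilde O(\varepsilon^2)$. So $\sum_{j\ni m}y_j|\nabla_jc_m|=\tilde O(\varepsilon^4)$.

For a fixed integer $h\ge1$, apply (23) at row $m$ with $F=c_mR_l^{2h-1}$, and sum over the $O(\varepsilon^{-2})$ rows $m$. This gives

$$
\mathbb ER_l^{2h}=\tilde O(\varepsilon^2)\,\mathbb E\big(|R_l|+\varepsilon^2\big)^{2h-2}.
$$

By induction, $\mathbb ER_l^{2h}=\tilde O(\varepsilon^{2h})$. It follows that every fixed moment of $\|R\|_2$ is $\tilde O(1)$. In the notation of (14),

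$$
|\Delta_l|\le|R_l|+|\Phi_l(\Lambda)-\Phi_l(\lambda)|
\le|R_l|+\tilde O(\varepsilon^2)\|\alpha-\alpha^*\|_1
\le|R_l|+\tilde O(\varepsilon)\|R\|_2 .
$$

Therefore, for every fixed $h$,

$$
\mathbb E|\Delta_l|^h=\tilde O(\varepsilon^h).
\tag{24}
$$

**Step 4: Decorrelation.** Call $F$ *local on $J$* if $|J|=\tilde O(1)$ and $F$ is a sum of $\tilde O(1)$ products $\prod_{m\in J}\omega_m(N_m)$, each with $\prod_m\|\omega_m\|_\infty=\tilde O(1)$. Call a factor $\omega_l=\omega_l(N_l)$ *centered* if it is $\tilde O(1)$ and has mean zero under $\nu_l$. Let $\mathbb E_0$ denote expectation when the $N_l$ are independent with laws $\nu_l$.

Let $F$ be local on $J$, and let $\omega_l,\omega_m,\omega_k$ be centered factors at distinct rows outside $J$. We claim:

- **(a)** $\mathbb E[\omega_lF]=\tilde O(\varepsilon)$, and $\mathbb EF=\mathbb E_0F+\tilde O(\varepsilon)$.
- **(b)** If no column contains all of $l,m,k$, then $\mathbb E[\omega_l\omega_m\omega_kF]=\tilde O(\varepsilon^3)$.

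The sources through $l$ that meet $J$ have total rate $\tilde O(\varepsilon^2)$. So (22) and (24) give the first part of (a). The second part follows by replacing the factors of each product by their means, one at a time.

For (b), let $J^+$ consist of $J$, the rows $l,m,k$, and all rows of the columns through both $l$ and $k$. Call a source *special* if it contains two rows of $J^+$. The special sources have total rate $\tilde O(\varepsilon^2)$.

Apply (22) at $l$. Only special sources contribute to the sum in $\mathcal K_l$. Each misses $m$ or $k$, so its term retains a centered factor, and these terms total $\tilde O(\varepsilon^3)$ by (a). It remains to bound $\mathbb E[\omega_m\omega_kF'\Delta_l]$, where $F'=\psi_lF$.

Apply (22) at $m$. Three kinds of terms appear.

1. The special sources contribute $\tilde O(\varepsilon^2)\,\mathbb E(|\Delta_l|+\varepsilon^2)=\tilde O(\varepsilon^3)$.
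2. Any other source $j\ni m$ has $A_j\cap J^+=\{m\}$, and it changes only $\Delta_l$. The difference $\nabla_j\Delta_l$ is $\varepsilon^2$ times a local function on the rows of those columns through $l$ that meet $A_j$. Such a column cannot contain $k$, since it would then lie in $J^+$ and so contain $m$ as well. Hence (a) applies to $\omega_k$, and these sources contribute $\tilde O(\varepsilon^3)$ in total.
3. The remaining term is $-\mathbb E[\omega_k\psi_mF'\Delta_l\Delta_m]$. Apply (22) at $k$. The product $\Delta_k\Delta_l\Delta_m$ and the differences $\nabla_j(\Delta_l\Delta_m)$ have mean absolute value $\tilde O(\varepsilon^3)$, by (24). The differences of $\psi_mF'$ occur only for special sources, and contribute $\tilde O(\varepsilon^4)$.

This proves (b).

**Step 5: The moments in (20).** Let $T$ be any pair of rows, or a larger set with $B_T\ne0$, and let $l\in T$. Put $\chi_m=-D_m-2g_m\xi_m$. For $m\in A_j$ we have

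$$
u_m=g_m+\xi_m,\qquad u_m\xi_m^{+j}=1-g_mu_m=g_m\xi_m+\chi_m .
$$

Expand $\mathcal K_l\xi^{T\setminus l}=\sum_{j\ni l}y_ju^{A_j\setminus l}(\xi^{T\setminus l})^{+j}-\lambda_l\xi^{T\setminus l}$ with these identities. The terms that use only the first summands cancel against $\lambda_l\xi^{T\setminus l}$. So (22) with $\omega=u_l$ gives

$$
\mathbb E\xi^T=-\theta\sum_{S\ni l,\ |S|\ge2}B_S\,\mathbb E\big[\psi_l\,\xi^{S\triangle T}\chi^{(S\cap T)\setminus l}\big].
\tag{25}
$$

There are $\tilde O(1)$ nonzero terms with $|S\cap T|\ge2$. By (a), we may replace $\mathbb E$ by $\mathbb E_0$ in them at a total cost of $\tilde O(\varepsilon^3)$. Only $S=T$ survives, and it contributes $\theta B_T\prod_{m\in T}(-D_m)$. It remains to treat the terms with $S\cap T=\{l\}$.

Suppose first that $|T|\ge3$, and fix two rows $m,k\in T\setminus l$. For all but $\tilde O(1)$ of the sets $S$, no row of $S\setminus l$ lies in a column through $m$ and $k$, so (b) applies. For the exceptions we use (a) and $B_S=\tilde O(\varepsilon^2)$. Thus

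$$
\mathbb E\xi^T=\theta B_T\prod_{m\in T}(-D_m)+\tilde O(\varepsilon^3)\qquad(|T|\ge3).
\tag{26}
$$

Now let $T=\{l,m\}$. Let $\mathbf C$ have zero diagonal and off-diagonal entries $C_{lm}=\mathbb E[\xi_l\xi_m]$, which are $\tilde O(\varepsilon)$ by (a).

For $S=\{l,k\}$ with $k\ne m$, the expectation in (25) is $D_lC_{km}+\mathbb E[(\psi_l-D_l)\xi_k\xi_m]$. The factor $\psi_l-D_l$ is centered. So the last term is $\tilde O(\varepsilon^3)$, except for $\tilde O(1)$ values of $k$, for which it is $\tilde O(\varepsilon)$. After weighting by $B_S$, these errors total $\tilde O(\varepsilon^3)$.

For $|S|\ge3$, fix two rows of $S\setminus l$. By (b), the expectation is $\tilde O(\varepsilon^3)$ except for $\tilde O(1)$ values of $m$, for which it is $\tilde O(\varepsilon)$. Its absolute values therefore sum over $m\notin S$ to $\tilde O(\varepsilon)$.

Altogether,

$$
(\mathbf I+\theta\mathbf{DB})\,\mathbf C=\theta\,\mathbf{DBD}+\mathbf W,
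\qquad
\sum_m|W_{lm}|=\tilde O(\varepsilon).
$$

This includes the diagonal, where $W_{ll}=\theta D_l(\mathbf{BC})_{ll}=\tilde O(\varepsilon)$. By (16), $\operatorname{tr}\big(\mathbf B(\mathbf I+\theta\mathbf{DB})^{-1}\mathbf W\big)=\tilde O(\varepsilon)$. Since $\operatorname{tr}(\mathbf{DB})=0$,

$$
\begin{aligned}
\sum_{|T|=2}B_T\,\mathbb E\xi^T=\tfrac12\operatorname{tr}(\mathbf{BC})
&=\tfrac12\operatorname{tr}\big(\theta(\mathbf{DB})^2(\mathbf I+\theta\mathbf{DB})^{-1}\big)+\tilde O(\varepsilon)\\
&=-\tfrac12\frac{d}{d\theta}\ln\det(\mathbf I+\theta\mathbf{DB})+\tilde O(\varepsilon).
\end{aligned}
\tag{27}
$$

**Step 6: Conclusion.** Insert (26) and (27) into (20), and use $\sum_{|T|\ge3}B_T=\tilde O(\varepsilon^{-2})$. We obtain

$$
\ln Y(1)=\Psi+\kappa+n'x^2/2+\tilde O(\varepsilon).
$$

Summing each $\eta_j$ over its even and its odd values shows that $Y(1)=(\cosh x)^{n'}Z$, with $Z$ evaluated at $\tanh x$. Apply this with $\operatorname{artanh}x$ in place of $x$. This moves $\ln x$ by $O(1/n)$, so by Lemma 1 it changes $\Psi+\kappa+n'x^2/2$ by $\tilde O(\varepsilon^2)$. Finally, $n'\ln\cosh(\operatorname{artanh}x)=n'x^2/2+O(1/n)$. ∎

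## Appendix C

*Proof of Lemma 3.* Take a unit velocity $(\zeta_*,\zeta)$. Each of the at least $n/K$ empty columns contributes $x\zeta_*^2$ to the lower bound in (7). So $\boldsymbol\Sigma$ is always positive definite, and $\ddot\Psi=\Omega(\sqrt n)$ in the stated range.

In that range $|d_l|\le1/(2\sqrt{V_l})=O(1)$ and $r_l\le1/4$. Also $\sum_j\rho_j(1+\gamma_{i,j})^2=O(\sqrt n)$, by (3). From (17), (18) and the Cauchy–Schwarz inequality,

$$
\ddot\Psi=O\Big(\sum_j(1+\gamma_{i,j})|\dot\rho_j|+v\Big)=O\big(n^{1/4}\ddot\Psi^{1/2}+\sqrt n\big).
$$

Hence $\ddot\Psi=O(\sqrt n)$.

For fixed $z$, the sum $\sum_j\rho_j$ is strictly increasing in $x$ and lies between $x(n-1)$ and $Ke^{z^2/2}xn$. So the first equation of (8) defines a smooth function $x(z)$, which is $\Theta(n^{-1/2})$ for bounded $z$. At $z=1$ we have $\sum_l\pi_l=qv+O(1)\le\beta-\Omega(\sqrt n)$.

We claim that $\sum_l\pi_l>\beta$ at $(x(z),z)$ when $z$ is a large enough constant. Suppose not. By (A4), some row has $\pi_l\le1-1/K$, so that $z\tanh\lambda_l\le K$. Since $\lambda_l\ge x(w-1)$, this gives $xn=O(t/z)$ for $z\ge2K$.

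Fix $y>0$. We have $g_l\le\coth\lambda_l$. By (3), the columns all of whose rows satisfy $\lambda_l\ge y$ therefore contribute $O_y(t/z)$ to $\sum_j\rho_j$. The other columns contribute at most $\sum_{l:\lambda_l<y}\mu_l$, and for these rows

$$
\mu_l=(\lambda_l\coth\lambda_l)\,\pi_l+\frac{\lambda_l\tanh\lambda_l}{1+z\tanh\lambda_l}\le(y\coth y)\,\pi_l+\frac yz .
$$

Using (A4) again,

$$
t-1\le\tau\le(y\coth y)(1-1/K)\,t+O_y(t/z).
$$

This is false if $y$ is chosen small and then $z$ large, which proves the claim.

By continuity, (8) has a solution with $z=O(1)$. It is unique by strict convexity. Along the curve $x(z)$, the derivative of $\sum_l\pi_l$ with respect to $\ln z$ is $\Sigma_{22}-\Sigma_{12}^2/\Sigma_{11}=O(\sqrt n)$. Hence $\ln z=\Omega(1)$ at the solution. ∎

*Proof of Lemma 4.* Let $(x,z)$ solve (8), and draw $E$ with probability $x^{|E|}z^{X_i(E)}/Z_i$. Writing $X=X_i(E)$, we have

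$$
|\mathcal E_{i,a}|=Z_i\,x^{-\tau}z^{-\beta}\sum_{k\ge0}z^{-k}\Pr\{|E|=\tau,\ X=\beta+k\}.
\tag{28}
$$

We estimate these probabilities by Fourier inversion.

*Small frequencies.* Let $W$ be the inner product of $\boldsymbol\Sigma^{-1/2}(|E|-\tau,\ X-\beta)^\top$ with an arbitrary unit vector, and put $R=\sqrt{(\ln n)/10}$. For real $|s|\le R$, Lemmas 1–3 and Taylor's formula give

$$
\mathbb Ee^{sW}=\exp\big(s^2/2+\tilde O(n^{-1/4})\big).
$$

So the entire function $F(s)=e^{-s^2/2}\,\mathbb Ee^{sW}-1$ satisfies $|F|\le n^{-1/5}$ on $[-R,R]$. Since $|\mathbb Ee^{sW}|\le\mathbb Ee^{(\operatorname{Re}s)W}$, it also satisfies $|F|\le3e^{R^2/2}=3n^{1/20}$ on the disc $|s|\le R$.

Apply the two-constants theorem [20] in the upper and lower half-discs. At a point $\mathrm iy$ with $0<|y|\le R/2$, the diameter has harmonic measure $1-\frac4\pi\arctan(|y|/R)>0.4$. Thus $|F(\mathrm iy)|\le3n^{-0.08+0.03}$, that is,

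$$
\mathbb Ee^{\mathrm iyW}=e^{-y^2/2}\big(1+O(n^{-1/20})\big)\qquad(|y|\le R/2).
\tag{29}
$$

*Large frequencies.* Let $(\phi_1,\phi_2)\in[-\pi,\pi]^2$. Condition on the choice of all columns with $|A_j|\ge2$. The empty columns, and the groups $\{j:A_j=\{l\}\}$ for the different rows, are then independent. The empty columns contribute a factor of modulus $e^{-\Omega(\sqrt n)\phi_1^2}$ to the conditional mean of $e^{\mathrm i\phi_1|E|+\mathrm i\phi_2X}$.

By (A1) and (A3), there are $\Omega(\sqrt n)$ rows whose group has size $\Theta(\sqrt n)$. In such a group, choosing no column and choosing exactly one column both have probability $\Omega(1)$. The two phases differ by $\phi_1\pm\phi_2$. So the group contributes a factor of modulus at most $e^{-\Omega(\|\phi_1\pm\phi_2\|^2)}$, where $\|\cdot\|$ is the distance to $2\pi\mathbb Z$. Since $|\phi_2|\le|\phi_1|+\|\phi_1\pm\phi_2\|$,

$$
\big|\mathbb Ee^{\mathrm i\phi_1|E|+\mathrm i\phi_2X}\big|\le e^{-\Omega(\sqrt n)(\phi_1^2+\phi_2^2)} .
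\tag{30}
$$

*Inversion.* Use (29) where $\|\boldsymbol\Sigma^{1/2}\phi\|_2\le R/2$, and (30) elsewhere. The eigenvalues of $\boldsymbol\Sigma$ are $\Theta(\sqrt n)$, so after rescaling the second region contributes $O(e^{-\Omega(R^2)})$, which is a negative power of $n$. Uniformly in $k$, we get

$$
\Pr\{|E|=\tau,\ X=\beta+k\}=\frac{\exp\big(-k^2(\boldsymbol\Sigma^{-1})_{22}/2\big)+O(n^{-c})}{2\pi\sqrt{\det\boldsymbol\Sigma}}
$$

for some $c\in(0,1/20]$. Insert this into (28). Since $\ln z=\Theta(1)$ and $(\boldsymbol\Sigma^{-1})_{22}=O(n^{-1/2})$, the sum over $k$ equals

$$
\frac{1+O(n^{-c})}{2\pi(1-1/z)\sqrt{\det\boldsymbol\Sigma}} .
$$

Lemma 2, applied to $Z_i$, completes the proof. ∎
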